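\documentclass[letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\renewcommand{\theenumi}{(\alph{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\ssd}{\operatorname{SSD}}
\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}

\title{Symmetric Subspace Decomposition under Dense Sampling:
  A Short Proof of Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Haseli and Cort\'es proved that their Symmetric Subspace
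  Decomposition (SSD) algorithm recovers, almost surely and in the
  limit of infinite data, the maximal Koopman-invariant subspace in
  the span of a dictionary. Their hypotheses are continuous dynamics
  and dictionary, exact snapshots giving data matrices of full column
  rank, and almost surely dense sampling of a compact state space.
  We give a short, self-contained proof under the same hypotheses.
  One loop invariant shows that SSD returns the largest subspace on
  which the two data matrices have equal images. Once the rows of
  data span all rows that the system can produce, equality of images
  is the same as Koopman invariance. The limit is therefore attained
  after finitely many snapshots, almost surely. The same description
  of the output gives a brief proof that SSD agrees with its streaming
  version when the signature matrices have full column rank.
\end{abstract}

\section{Introduction}

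The Koopman operator~\cite{K31} represents a nonlinear system by a
linear map on functions of the state. Computations must take place in
the span of a finite dictionary, as in Extended Dynamic Mode
Decomposition~\cite{WKR15}, and the resulting linear model is exact on
subspaces that the operator maps into themselves. It is therefore
useful to extract from data the largest such subspace that a
dictionary contains. The Symmetric Subspace Decomposition (SSD)
algorithm of Haseli and Cort\'es~\cite{HC22} does so by repeated
pruning. This paper simplifies the proof of its correctness.

\textit{Literature Review:} The main result of~\cite{HC22}, its
Theorem~V.8, states that the SSD subspaces converge almost surely to
the maximal Koopman-invariant subspace, assuming continuity, full-rank
data, and dense sampling. The proof analyzes the algorithm through two
inductions and two auxiliary lemmas. It then uses a third lemma to
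pass to an infinite intersection of ranges, treats a zero limit
separately, constructs one matrix that fits all the data on the limit
subspace, and extends the fit by continuity. The parallel and tunable
variants of SSD~\cite{HC21,HC23} build on this analysis.
See~\cite{SC26} for recent approximate pruning methods.

The closest later work is by Chen, Mezi\'c, and Tang~\cite{CMT26}.
Their Proposition~3 shows in a few lines that the chain of function
spaces $\mathcal{S}_{j+1}=\mathcal{S}_j\cap\Kc\mathcal{S}_j$ stops at
the maximal invariant subspace of $\mathcal{S}_0$ if the Koopman
operator $\Kc$ is injective on $\mathcal{S}_0$. That statement concerns
the exact operator. For data, they construct a sampled chain and prove
almost sure convergence of the associated empirical operators under
independent noiseless sampling and an exact-rank identifiability
condition~\cite[Theorem~1 and Remark~7]{CMT26}. The pruning argument
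itself is classical. It is the one behind Wong sequences of matrix
pencils~\cite{W74,BT12} and the invariant subspace algorithms of
geometric control~\cite{BM69,Wo85}.

\textit{Statement of Contributions:} We prove
\cite[Theorem~V.8]{HC22} under its original hypotheses, together with
the properties of SSD on which it depends. The whole argument consists
of Lemma~\ref{l:ssd} and Theorem~\ref{t:main}, and it relies on no
result from the works above. The lemma is the classical pruning
argument, applied once and directly to the data matrices. The theorem
observes that, as soon as finitely many rows of data span a certain
space of dimension at most twice the dictionary size, the property
that SSD enforces on the data \emph{is} Koopman invariance.

Compared with~\cite{HC22}, this removes the auxiliary lemmas, the
analysis of the limit subspace, the fitted matrix, and the separate
zero case. Compared with a proof built on
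\cite[Proposition~3]{CMT26}, it needs no chain of function spaces, and
hence no comparison of a sampled chain with an exact one. It also
needs no reference measure and no independence of the samples. The
ingredients are standard, and the use of continuity with dense
sampling comes from~\cite{HC22}. Our contribution is the economy of
the argument. As by-products we obtain finite-sample guarantees under
dense or generic sampling and, for full-rank data, short proofs of the
SSD eigenfunction and streaming theorems of~\cite{HC22}. Data and
arithmetic are exact throughout.

\section{Preliminaries}

We recall here the operator and the algorithm.\footnote{We write
  $\range(C)$, $C^\dagger$, and $C^T$ for the range, pseudo-inverse,
  and transpose of a matrix $C$, and $[A,B]$ for side-by-side
  concatenation. For a subspace $U$, $AU=\{Au : u\in U\}$. Unless
  stated otherwise, ranges, spans, and subspaces are complex, so
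  complex invariant subspaces are covered. A basis of the real null
  space of a real matrix is also a basis of its complex null space,
  and inclusions between ranges of real matrices are the same over
  $\real$ and $\cplx$.}

\subsection{Koopman Operator}

Let $\Mc\subseteq\real^n$ and $T:\Mc\to\Mc$. The Koopman operator of
the system $x^+=T(x)$ sends a function $f:\Mc\to\cplx$ to
$\Kc f=f\circ T$. A space of functions $\mathcal{L}$ is
\emph{Koopman-invariant} if $\Kc\mathcal{L}\subseteq\mathcal{L}$.

A \emph{dictionary} is a row $D=[d_1,\dots,d_{N_d}]$ of real-valued
functions on $\Mc$. Every subspace of $\Span(D)$ has the form
$DU=\{Dv : v\in U\}$ for a subspace $U\subseteq\cplx^{N_d}$. A
Koopman-invariant subspace of $\Span(D)$ is \emph{maximal} if it
contains all the others.

\subsection{Symmetric Subspace Decomposition}

Algorithm~\ref{a:ssd} is \cite[Algorithm~1]{HC22}. The only change is
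that the products $AC$ and $BC$ are not given their own names.

\begin{algorithm}
  \caption{$\ssd(A,B)$, for $A,B\in\real^{N\times N_d}$}\label{a:ssd}
  \begin{algorithmic}[1]
    \State $C\gets I_{N_d}$
    \Loop
    \State \textbf{if} $[AC,BC]$ has trivial null space,
    \textbf{return} $0$ \label{s:zero}
    \State choose a real basis
    $\left[\begin{smallmatrix}Z^A\\ Z^B\end{smallmatrix}\right]$
    of that null space, split into two blocks of equal height
    \State \textbf{if} $Z^A$ has no more rows than columns,
    \textbf{return} $C$ \label{s:done}
    \State $C\gets CZ^A$ \label{s:prune}
    \EndLoop
  \end{algorithmic}
\end{algorithm}

\section{Problem Statement}

We are given states $x_1,x_2,\ldots\in\Mc$ and their successors
$y_i=T(x_i)$. Let $A_N,B_N\in\real^{N\times N_d}$ have $i$th rows
$D(x_i)$ and $D(y_i)$, respectively. These are $D(X_{1:N})$ and
$D(Y_{1:N})$ in~\cite{HC22}, from which we take the next two
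conditions.

\begin{definition}\longthmtitle{Rich Snapshots}
  The snapshots are \emph{$R$-rich} if $A_N$ and $B_N$ both have full
  column rank for some $N$, and $R$ is the least such $N$.
\end{definition}

\begin{assumption}\longthmtitle{Dense Sampling}\label{as:dense}
  The set $\Mc$ is compact. There are a continuous, strictly
  increasing $\alpha:\real_{\geq0}\to\real_{\geq0}$ with $\alpha(0)=0$
  and numbers $p_N\to1$ such that, for each $N$, the event
  \[
    E_N=\Big\{\min_{i\leq N}\|z-x_i\|_2\leq\alpha(1/N)
    \text{ for all } z\in\Mc\Big\}
  \]
  has probability $p_N$.
\end{assumption}

For $R$-rich snapshots and $N\geq R$, write $C_N=\ssd(A_N,B_N)$. The
task is to show that, for continuous $T$ and $D$ and under
Assumption~\ref{as:dense}, the subspaces $\range(C_N)$ decrease and
their intersection almost surely gives the maximal Koopman-invariant
subspace of $\Span(D)$.

\section{Identification of the Maximal Koopman-Invariant Subspace}

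\subsection{Analysis of the SSD Algorithm}

Let $A$ and $B$ be matrices of equal size and full column rank. Call a
subspace $U$ \emph{symmetric} for $(A,B)$ if $AU=BU$. Both images have
dimension $\dim U$, so it is enough that one of them contain the
other.

\begin{lemma}\longthmtitle{SSD Returns the Largest Symmetric
    Subspace}\label{l:ssd}
  Let $A,B\in\real^{N\times N_d}$ have full column rank. Then
  $\ssd(A,B)$ stops within $N_d$ iterations, and its output is $0$ or
  has full column rank. The range of the output is symmetric and
  contains every symmetric subspace.
\end{lemma}
\begin{IEEEproof}
  The loop invariant is that $C$ has full column rank and
  $V=\range(C)$ contains every symmetric subspace. It holds for
  $C=I_{N_d}$. Given such a $C$, put
  \[
    V'=\{v\in V : Av\in BV\}.
  \]
  Every symmetric $U$ lies in $V'$, since $AU=BU\subseteq BV$.

  The algorithm solves $ACz+BCz'=0$. As $BC$ is injective, $z$
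  determines $z'$, so $(z,z')\mapsto Cz$ is an isomorphism from the
  solution space onto $V'$. Thus Step~\ref{s:zero} returns exactly
  when $V'=\{0\}$, and otherwise the columns of $CZ^A$ are a basis
  of~$V'$. In that case $Z^A$ has size $\dim V\times\dim V'$, so
  Step~\ref{s:done} returns exactly when $V'=V$, that is, when
  $AV\subseteq BV$. At either exit the range of the output is $V'$ and
  is symmetric. If neither exit is taken, Step~\ref{s:prune} replaces
  $V$ by the smaller nonzero space $V'$ and preserves the invariant.
  This can happen at most $N_d-1$ times.
\end{IEEEproof}

The lemma contains all of \cite[Theorem~V.1]{HC22}. Indeed,
$\range(AE)=\range(BE)$ says that $\range(E)$ is symmetric, and the
notion of symmetry is unchanged when $A$ and $B$ are exchanged.

\subsection{From Symmetry to Koopman Invariance}

The rows of $[A_N,B_N]$ are the values at $x_1,\dots,x_N$ of
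\[
  \Psi(x)=[D(x),D(T(x))].
\]
Let $\Gamma$ be the real span of $\{\Psi(x) : x\in\Mc\}$, and let
$m=\dim\Gamma\leq2N_d$. We say that the first $N$ snapshots are
\emph{spanning} if $\Psi(x_1),\dots,\Psi(x_N)$ span $\Gamma$. Adding
snapshots preserves this property.

\begin{theorem}\longthmtitle{Correctness of SSD}\label{t:main}
  Let the snapshots be $R$-rich. Then,
  \begin{enumerate}
  \item $\range(C_{N+1})\subseteq\range(C_N)$ for every $N\geq R$;
  \item if $N\geq R$ and the first $N$ snapshots are spanning,
    $\Span(DC_N)$ is the maximal Koopman-invariant subspace of
    $\Span(D)$;
  \item if $T$ and $D$ are continuous and Assumption~\ref{as:dense}
    holds, then with probability~1 the first $N$ snapshots are
    spanning for all large $N$. Consequently, if
    \[
      \range(C_\infty)=\bigcap_{N\geq R}\range(C_N),
    \]
    then $\Span(DC_\infty)$ is the maximal Koopman-invariant subspace
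    of $\Span(D)$ with probability~1.
  \end{enumerate}
\end{theorem}
\begin{IEEEproof}
  (a) Deleting the last row turns $A_{N+1}U=B_{N+1}U$ into
  $A_NU=B_NU$. Take $U=\range(C_{N+1})$ and apply Lemma~\ref{l:ssd}.

  (b) Each $\Psi(x)$ is a linear combination of the rows of
  $[A_N,B_N]$. A vector $[v^T,-w^T]^T$ annihilated by those rows is
  therefore annihilated by every $\Psi(x)$, and the converse is clear.
  In other words, for all $v,w\in\cplx^{N_d}$,
  \begin{equation}\label{eq:key}
    A_Nv=B_Nw \iff Dv=\Kc(Dw).
  \end{equation}
  Hence $B_NU\subseteq A_NU$ if and only if $\Kc(DU)\subseteq DU$. So
  $U$ is symmetric for $(A_N,B_N)$ exactly when $DU$ is
  Koopman-invariant. By Lemma~\ref{l:ssd}, the largest such $U$ is
  $\range(C_N)$.

  (c) Fix $z_1,\dots,z_m\in\Mc$ such that the $\Psi(z_j)$ form a basis
  of $\Gamma$. Since $\Psi$ is continuous and linear independence is
  an open condition, there is $\delta>0$ such that they remain a basis
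  when each $z_j$ is moved within $\Mc$ by at most $\delta$. Choose
  $N_0$ with $\alpha(1/N_0)\leq\delta$. For $N\geq N_0$, the first $N$
  snapshots are then spanning on the event $E_N$. The union of these
  events has probability at least $\sup_{N\geq N_0}p_N=1$. On that
  union, (a) and (b) show that $\range(C_N)=\range(C_\infty)$ for all
  large $N$ and that $\Span(DC_\infty)$ is the maximal invariant
  subspace.
\end{IEEEproof}

This completes the proof of \cite[Theorem~V.8]{HC22}. The rest of the
paper draws consequences.

\subsection{Eigenfunctions and Finite Samples}

\begin{corollary}\longthmtitle{Koopman Eigenfunctions}\label{c:eig}
  Let the snapshots be $R$-rich, $N\geq R$, $C_N\neq0$, and
  $K_N=(A_NC_N)^\dagger B_NC_N$. For $v\in\cplx^{N_d}\setminus\{0\}$
  and $\lambda\in\cplx$, the following are equivalent:
  \begin{enumerate}
  \item $v=C_Nw$ for some $w$ with $K_Nw=\lambda w$;
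  \item $B_Nv=\lambda A_Nv$.
  \end{enumerate}
  They hold if $\Kc(Dv)=\lambda Dv$. The converse is true if the first
  $N$ snapshots are spanning.
\end{corollary}
\begin{IEEEproof}
  Condition (b) makes $\Span\{v\}$ symmetric, so under either
  condition $v=C_Nw$ for some $w$. Symmetry of $\range(C_N)$ gives
  $B_NC_N=A_NC_NK_N$, whence
  \[
    B_Nv-\lambda A_Nv=A_NC_N(K_Nw-\lambda w).
  \]
  As $A_NC_N$ is injective, (a) and (b) are equivalent. Evaluating
  $\Kc(Dv)=\lambda Dv$ at the samples gives (b), and the converse
  is~\eqref{eq:key}.
\end{IEEEproof}

With Theorem~\ref{t:main}(c), this recovers
\cite[Theorems~V.5 and~V.7]{HC22}.

\begin{corollary}\longthmtitle{Finite-Sample Guarantees}\label{c:finite}
  Let $T$ and $D$ be continuous, and let each of the dictionaries $D$
  and $D\circ T$ be linearly independent. Then $\ssd(A_N,B_N)$
  identifies the maximal Koopman-invariant subspace of $\Span(D)$
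  \begin{enumerate}
  \item with probability at least $p_N$ for each $N\geq N_0$, if
    Assumption~\ref{as:dense} holds. Here $N_0$ depends only on $T$,
    $D$, and~$\alpha$;
  \item with probability~1 for each $N\geq m$, if the $x_i$ are
    independent with common law $\mu$ and every nonzero function in
    $\Span(D)+\Kc\Span(D)$ has a $\mu$-null zero set.
  \end{enumerate}
\end{corollary}
\begin{IEEEproof}
  The derivation of~\eqref{eq:key} used only that the snapshots are
  spanning. Setting $v=0$ or $w=0$ there shows that spanning snapshots
  give $A_N$ and $B_N$ full column rank. By Theorem~\ref{t:main}(b),
  it thus suffices to bound the probability of spanning. For (a), this
  was done in the proof of Theorem~\ref{t:main}(c).

  For (b), let $\Gamma'$ be a proper subspace of $\Gamma$ and choose
  $c\in\real^{2N_d}$ orthogonal to $\Gamma'$ but not to $\Gamma$. The
  function $\Psi c$ is nonzero and lies in $\Span(D)+\Kc\Span(D)$, so
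  $\mu\{x:\Psi(x)\in\Gamma'\}=0$. By independence, each new snapshot
  almost surely raises the rank of $[A_N,B_N]$ until it reaches $m$.
\end{IEEEproof}

\section{Streaming Symmetric Subspace Decomposition}

Suppose the \emph{signature matrices} $A_S$ and $B_S$ have full column
rank for some $S$. Let $\hat A_i$ and $\hat B_i$ be the matrices
obtained by appending the rows $D(x_{S+i})$ and $D(y_{S+i})$ to them.
The streaming algorithm \cite[Algorithm~2]{HC22} starts from
$G_0=I_{N_d}$ and computes
\[
  F_i=\ssd(\hat A_iG_{i-1},\hat B_iG_{i-1}).
\]
It takes for $G_i$ a basis matrix of $\range(G_{i-1}F_i)$. If $F_i=0$,
then $G_i$ and all later outputs are $0$. The next result is
\cite[Theorem~VI.3]{HC22}. As in the original proof, the signature
rows are used to fix the linear model.

\begin{theorem}\longthmtitle{Streaming Agrees with SSD}
  If $A_S$ and $B_S$ have full column rank, then
  $\range(G_i)=\range(C_{S+i})$ for every $i\geq1$.
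\end{theorem}
\begin{IEEEproof}
  Let $K=A_S^\dagger B_S$ and $J\supseteq\{1,\dots,S\}$ be a finite
  set. A subspace $U$ is symmetric for the rows indexed by $J$ exactly
  when each $u\in U$ admits $v\in U$ with $D(y_j)u=D(x_j)v$ for all
  $j\in J$. The first $S$ equations force $v=Ku$, so the condition is
  \begin{equation}\label{eq:rows}
    \begin{gathered}
      KU\subseteq U,\\
      D(y_j)u=D(x_j)Ku \quad \text{for all } u\in U,\ j\in J.
    \end{gathered}
  \end{equation}

  By Lemma~\ref{l:ssd}, $U_i=\range(G_i)$ is the largest subspace of
  $U_{i-1}$ that is symmetric for $(\hat A_i,\hat B_i)$. This settles
  $i=1$. Let $i\geq2$ and suppose $U_{i-1}=\range(C_{S+i-1})$. The
  space $\range(C_{S+i})$ lies in $U_{i-1}$ by
  Theorem~\ref{t:main}(a) and is symmetric for $(\hat A_i,\hat B_i)$,
  so it lies in $U_i$. Conversely, $U_i$ satisfies~\eqref{eq:rows} for
  $J=\{1,\dots,S,S+i\}$, and it inherits the equations with $j<S+i$
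  from $U_{i-1}$. Hence it is symmetric for $(A_{S+i},B_{S+i})$ and
  lies in $\range(C_{S+i})$.
\end{IEEEproof}

\section{Example}

The first simulation in~\cite{HC22} uses the map
\[
  T(\xi_1,\xi_2)=(1.1\,\xi_1,\ 1.2\,\xi_2+0.1\,\xi_1^2+0.1)
\]
on $\real^2$, the ten monomials of degree at most $3$, and
$2\times10^4$ snapshots drawn uniformly from $[-2,2]^2$. This square
is not mapped into itself, so Assumption~\ref{as:dense} does not
apply. Corollary~\ref{c:finite}(b) does apply to independent draws,
because $T$ is onto and nonzero polynomials have Lebesgue-null zero
sets.

The number $m$ equals the dimension of $\Span(D)+\Kc\Span(D)$. The
operator sends $1,\xi_1,\xi_2,\xi_1^2,\xi_1\xi_2,\xi_1^3$ into
$\Span(D)$. Modulo $\Span(D)$, it sends $\xi_2^2$ and $\xi_1^2\xi_2$
to nonzero multiples of $\xi_1^4$. The images of $\xi_1\xi_2^2$ and
$\xi_2^3$ have degrees $5$ and $6$. Hence $m=13$, and in exact
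arithmetic $13$ snapshots almost surely identify the maximal invariant
subspace.

\section{Conclusions}

For data matrices of full column rank, SSD returns the largest
symmetric subspace, and for spanning snapshots symmetry coincides with
Koopman invariance. With continuous dynamics and dictionary, dense
sampling almost surely yields spanning snapshots in finite time. These
facts prove the correctness theorem of~\cite{HC22}. The argument
relies on exact ranks. It does not address noise, numerical
conditioning, or the approximate version of SSD.

\end{document}
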